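# PushPush in Roomy Mazes with One Corner Trap is NP-complete in 3D but Polynomial in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit a class of pushing-block puzzles whose complexity depends on the dimension. The boards are *roomy* mazes: corridors have width one, junctions and blocks are far apart, and no block starts on a junction. A *trap* is a junction at which a corridor holding blocks ends. The robot pushes up to $k$ blocks at once, and they either advance one cell (Push-$k$) or slide as far as possible (PushPush-$k$). For sliding blocks we require every trap to be a corner.

Without traps, the robot's path problem is in P in every dimension. With one trap it is NP-complete in 3D for every fixed finite $k$, yet remains in P in 2D. In 2D, $c$ traps can be handled in randomized time $5^c n^{O(1)}$ if the start and goal lie on a common face. With unboundedly many traps, the 2D problem is NP-complete for every fixed finite $k$.

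## 1 Introduction

O'Rourke and the Smith Problem Solving Group [OS99] introduced PushPush while looking for a pushing-block puzzle that is tractable for a nontrivial reason. The polynomial cases then known relied on restrictions such as a monotone robot path [DO92]. Using mazes of width-one corridors, they proved PushPush NP-hard in 3D. They left open whether it is polynomial in 2D, and conjectured that the plane admits neither a general crossover nor a permanent one-way gadget.

Later work found hardness at every turn. PushPush and Push-1 are NP-hard in 2D [DDO00], and so are versions in which the robot may not revisit a cell [DDHO03]. PSPACE-completeness followed for PushPush-$k$ [DHH04], for Push-$k$ with $k\ge2$ [ACD+22], and finally for Push-1 [DL25, MIT25].

We show that both a nontrivial tractable version and a gap between 2D and 3D can be found among corridor mazes. The rules are unchanged, the robot may wander freely, and the numbers of blocks, junctions and cycles are unbounded. We restrict only the geometry. The features of the maze must be well separated, and for sliding blocks a corridor holding blocks may not end in the side of another corridor. The complexity is then governed by the number of traps.

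- With no trap, the puzzle reduces to matching in general graphs.
- With one trap, it is NP-complete in 3D (for fixed finite strength) and polynomial in 2D.
- In 2D it is NP-complete with many traps (again for fixed finite strength). It is randomized fixed-parameter tractable in their number when start and goal share a face.

Both conjectures of [OS99] hold for gadgets built from these mazes. We know of no earlier class of pushing-block puzzles that is polynomial in 2D and NP-hard in 3D.

The closest algorithmic work concerns properly colored paths and forbidden transitions, where the connection with matching is well known [Sze03]. Our constraints involve straight stretches of any length, which calls for a cancellation argument. The main new step, Lemma 6, reduces a two-path problem to one in a directed graph while preserving planarity.

## 2 Problem Classification

Throughout, blocks are unit cells, walls are fixed, the robot only pushes, and it must travel from $s$ to $t$. Four characteristics vary.

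1. **Strength.** The robot can push a contiguous row of at most $k$ blocks if the cell beyond the row is free. Here $1\le k\le\infty$.
2. **Sliding.** In Push-$k$ the row advances one cell. In PushPush-$k$ it slides until it meets a block or a wall. PushPush is PushPush-1.
3. **Dimension.**
4. **The number of traps**, defined below.

A *drawing* is a finite set of axis-parallel segments with integer endpoints, called *corridors*. Parallel corridors are disjoint, and no three corridors share a point. A point on two corridors is a *junction*. It is a *corner*, *tee* or *crossing* according as it is an end of two, one or neither of them.

The $b$ blocks and the marked points $s,t$ occupy distinct integer points of corridors, none of which is a junction or a corridor end. A corridor is *loaded* if it initially holds a block. A **trap** is a junction at which a loaded corridor ends. Thus dead ends are not traps, and unloaded corridors may bend and branch freely.

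A *maze* is obtained by magnifying a drawing by an integer $\lambda$. Lattice points on corridors are floor cells, and all others are walls. We write $n$ for the size of the board. Put $h=\min(k,b)$ for Push-$k$, and $h=b$ for PushPush-$k$.

**Definition.** A maze is *roomy* if $\lambda\ge 2h+2$ and, in the case of PushPush-$k$, every trap is a corner.

For Push-1, for example, every drawing magnified by 4 is roomy. The construction in [OS99] is not roomy, since it places blocks on junctions.

If $k$ is finite and $\lambda>k+1$, the walls, with a thick outer border, can be made of movable blocks without changing the puzzle. Our hardness results therefore need no fixed blocks.

## 3 Routes

We first remove time from the problem. To a roomy maze we associate a multigraph $G$, whose vertices are called *places* and whose edges are called *links*. Each corridor carries a sequence of *stops*, and each stop belongs to one place.

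- For Push-$k$, the places are the junctions and the marked points. A place has one stop on each corridor through it.
- For PushPush-$k$, cut the drawing at all initial blocks and all traps. The resulting pieces of corridors are stops, and the resulting connected components, called *rooms*, are places. Each trap is also a place, with one stop on each of its two corridors. We identify a marked point with its room.

Consecutive stops on a corridor are joined by a link, whose *weight* is the number of initial blocks between them. A stop at a trap is *blind* if its corridor is loaded and ends there. We assume that $s$ and $t$ are different places, since otherwise the robot can simply walk. In 2D the graph $G$ is planar.

A *run* is a sequence of consecutive links on one corridor, and its weight is their total weight. A path in $G$ splits into maximal runs, two successive links belonging to the same run when they share a stop. All paths in this paper are simple.

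A **route** is a directed path in $G$ such that every maximal run has weight at most $k$, and has weight $0$ if it ends at a blind stop.

For PushPush-$k$ we need to know where blocks can rest. Call the initial block positions and the ends of loaded corridors *anchors*. The floor cells within distance $h$ of an anchor form its *zone*. Zones are disjoint and nonadjacent, and each room stays connected when they are removed.

A pushed row stops against another row or at an end of its corridor. By induction, every maximal row contains an anchor and lies in its zone. The only junctions a block can occupy are therefore traps. These are corners, so a block there never moves again, and no block changes corridors.

We say that the robot *reaches* a room when it stands in it outside all zones. It reaches any other place by standing on it.

**Lemma 1.** *In a roomy maze, the robot can follow any route between marked points, leaving a block-free path behind it.*

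**Proof.** On each maximal run the robot pushes that run's blocks ahead of it, and there are at most $k$ of them. Suppose there is at least one. Then the run does not end at a blind stop. Beyond its last stop lies either a dead end or a link. That link is not on the route, because the run is maximal and the route is simple.

In Push-$k$ the blocks are left in the first $h$ cells beyond the stop. These cells are initially empty, and no other run uses them. In PushPush-$k$ the blocks slide into the zone of that dead end or link. If the link leads to a trap, then the trap is not on the route, since it has only two links.

In both cases, no block is left on any part of the route. ∎

For the converse, allow the robot several visits to the maze, each starting at a marked point. When a place is first reached, record the link by which the robot arrived. A place first reached by starting there is a *root*. The recorded links form a forest.

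For PushPush-$k$ we assume that after each push the robot follows the row just out of the zone and then returns. This is always possible and moves no block.

**Lemma 2.** *Every path in this forest that starts at a root is a route.*

**Proof.** Consider a maximal run of such a path, of weight $r>0$. Its places were first reached in their order along the run.

*Push-$k$.* The cells $p_0,\dots,p_m$ of the run were first visited in order, each from its predecessor. Since blocks are indistinguishable, we may regard a push as transferring the nearest block to the first free cell beyond the row. Then a block moves only when the robot steps on its cell.

Let $q$ be the last cell of the run that initially holds a block. It lies more than $h$ cells before $p_m$. Until the robot steps on $q$, each of the $r$ blocks stays on an unvisited cell of the run. If one is transferred beyond $q$, then all cells from $q$ to it are occupied, and they stay occupied. So the step onto $q$ pushes all $r$ blocks, and $r\le k$.

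Moreover, if $p_j$ is occupied when first entered, then so is $p_{j+1}$. Hence the step into $p_m$ is a push, and the corridor cannot end there.

*PushPush-$k$.* Let the stops of the run be $\sigma_0,\dots,\sigma_m$. A link of weight one cannot be crossed before its row is pushed. Immediately after its first push, the places on both sides have been reached.

Hence if the link $\sigma_{j-1}\sigma_j$ has weight one, it is first pushed in the forward direction, just before the place of $\sigma_j$ is first reached. If the next link of the run also has weight one, it has not yet been pushed, so the two rows merge. By induction the last row pushed has at least $r$ blocks, and $r\le k$.

If $\sigma_m$ were blind, this last push would leave its corner permanently occupied before the robot had reached it. That is impossible. ∎

Thus **a roomy maze is solvable if and only if it has a route from $s$ to $t$.** In particular, the problem is in NP.

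## 4 Mazes without Traps

Suppose we are given a family of undirected runs, called *light*, that is closed under taking subruns. Call a set of links light if every run it contains is light. Subsets of a light set are light, and a path is light exactly when its maximal runs are.

Define a graph $\Gamma$ with two vertices $\sigma,\sigma'$ for each stop $\sigma$, and two further vertices $\hat s,\hat t$. Its edges are:

- $\sigma\sigma'$ for each stop (these edges form a matching $M$);
- $\sigma\tau$ whenever the run between $\sigma$ and $\tau$ is light;
- $\sigma'\tau'$ for distinct stops of the same place;
- $\hat s\sigma'$ for each stop of $s$, and $\hat t\sigma'$ for each stop of $t$.

A light path from $s$ whose maximal runs go from $\sigma_i$ to $\tau_i$ gives an $M$-alternating path
$$\hat s,\ \sigma_1',\sigma_1,\tau_1,\tau_1',\ \sigma_2',\sigma_2,\tau_2,\tau_2',\ \dots,\ \tau_m,\tau_m' \tag{1}$$
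of even length. The same holds for light paths from $t$.

For a perfect matching $N$ of $\Gamma$, let $F(N)$ be the set of links lying in an odd number of the runs chosen by $N$.

**Lemma 3.** *Every light $s$–$t$ path equals $F(N)$ for some perfect matching $N$. Every set $F(N)$ is light, and its places of odd degree are exactly $s$ and $t$. Hence a light $s$–$t$ path exists if and only if $\Gamma$ has a perfect matching.*

**Proof.** For the first claim, append $\hat t$ to (1) and augment $M$.

Now let $N$ be a perfect matching. A stop $\sigma$ is an endpoint of a chosen run exactly when $\sigma'$ is matched within its place or to $\hat s$ or $\hat t$. The number of such stops is thus odd at $s$ and $t$, and even at every other place. This gives the degrees.

On one corridor the chosen runs have distinct endpoints, say $e_1<e_2<\cdots$. There $F(N)$ consists of the disjoint intervals $[e_1,e_2],[e_3,e_4],\dots$. Each lies inside a chosen run, so it is light.

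Finally, by the degree condition $F(N)$ contains an $s$–$t$ path, and this path is light. ∎

**Theorem 1.** *Push-$k$ and PushPush-$k$ on roomy mazes without traps are in P, for every $k$ and in every dimension.*

**Proof.** Declare the runs of weight at most $k$ light. Routes are then light paths. Apply Lemma 3 and Edmonds' matching algorithm [Edm65]. ∎

## 5 Elementary Gadgets

In this section and the next, $k$ is fixed and finite. A *wire* is a chain of unloaded corridors.

Under either rule, a route traces a simple path in the drawing. No straight piece of this path passes more than $k$ blocks, and no straight piece passes a block and then runs into a corner. Figure 1 shows our two gadgets for $k=1$, with blocks drawn as `o`.

```
     l       r              x
     |       |              |
  ---+-o-+-o-+---           +--o--+---
         |                        |
         m                        y

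      Switch                   Valve
```
*Figure 1.*

### 5.1 Switch Gadget

A *switch* is a corridor with two dead ends and three attached wires, in the order $l,m,r$. There are $k$ blocks between $l$ and $m$, and $k$ more between $m$ and $r$. It has no trap.

A *double switch* consists of two switches sharing their middle wire $m$. Its other four wires are its *arms*.

**Lemma 4.** *A route can pass through a double switch at most once. It can go from either arm of one switch to either arm of the other, and in no other way.*

**Proof.** Going straight from $l$ to $r$ passes $2k>k$ blocks. Every other passage uses the middle wire, and passes $k$ blocks in each switch. ∎

### 5.2 Valve Gadget

A *valve* is a corridor that starts at a corner with a wire $x$, passes one block and then a wire $y$, and finishes in a dead end. The corner is its only trap. It is a variant of the one-way gadget of [OS99].

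**Lemma 5.** *A route can pass a valve from $x$ to $y$, but not from $y$ to $x$.*

**Proof.** The run has weight one, and in the second direction it ends at a blind stop. ∎

## 6 Complete Reductions

The first reduction adapts the standard encoding of directed paths by properly colored ones; see [BLO+20].

**Theorem 2.** *For fixed finite $k$, Push-$k$ and PushPush-$k$ are NP-complete on roomy 3D mazes with exactly one trap, which is a corner.*

**Proof.** It is NP-complete to decide whether a digraph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [FHW80]. By adding pendant terminals and replacing vertices by in-trees and out-trees, we may assume the following. Each $s_i$ meets just one arc, which leaves it. Each $t_i$ meets just one arc, which enters it. All in-degrees and out-degrees are at most two.

Replace each arc by a wire and each nonterminal vertex by a double switch. Attach the incoming arcs to one of its switches and the outgoing arcs to the other. Put $s$ at $s_1$ and put $t$ at $s_2$. Join $t_1$ to $t_2$ by a valve directed toward $t_2$. In 3D the wires can be laid out disjointly in polynomial volume. Magnify the drawing to make it roomy.

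By Lemma 4, a route from $s$ follows arcs forward until it meets the valve. By Lemma 5, it passes the valve from $t_1$ to $t_2$. It then follows arcs backward to $s_2$. It uses no double switch twice, so it yields the two disjoint paths.

Conversely, two disjoint paths give such a traversal. It uses each wire, and hence each room, at most once, so it is a route under both rules. ∎

In the plane we use many traps. The problem of finding a noncrossing path in a drawn graph is NP-complete [KLN91]. We include a short reduction, using Marx's grid tiling [Mar07], that keeps $s$ and $t$ on the outer face. The crossing gadget plays the role of the XOR crossover of [DDO00].

**Theorem 3.** *For fixed finite $k$, Push-$k$ and PushPush-$k$ are NP-complete on roomy 2D mazes, even if all traps are corners and $s,t$ lie on the outer face.*

**Proof.** To decide whether a graph has a clique of size $q$, take a $q\times q$ array of squares. An *option* for square $(i,j)$ is a pair $(a,a')$ of vertices, equal if $i=j$ and adjacent otherwise. Options of neighboring squares *conflict* if the squares share a row and differ in $a$, or share a column and differ in $a'$. There is a $q$-clique exactly when one option per square can be chosen without conflict.

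Thread the antidiagonals of the array one after another in alternating directions, connecting their ends outside the array. The thread runs from $s$ to $t$ and passes each square between two opposite corners. Within each square, replace the thread by parallel directed arcs, one per option.

Reshape the arcs so that conflicting options cross at a private spot on the common side of their squares. Arcs of the same square may cross each other freely, and there are no other crossings. The drawing has polynomial size. Its directed $s$–$t$ paths that do not cross themselves are exactly the conflict-free choices.

Turn the vertices into trees of wires. Turn each piece of an arc between consecutive crossings or vertices into a wire containing a forward valve. Replace each crossing by a double switch. One switch takes the entrance of the first arc and the exit of the second, which are adjacent around the crossing. The other switch takes the remaining two arms.

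By Lemmas 4 and 5, a route entering on one arc must leave on the same arc, and cannot use both. So routes correspond to the noncrossing directed paths. The construction is planar, and can be drawn orthogonally and magnified. ∎

## 7 PushPush in 2D

Let $E$ be a set of blind stops, with at most one from each trap. Call a run *$E$-light* if its weight is at most $k$, and is $0$ whenever it contains a blind stop outside $E$. This family is closed under taking subruns. We will use the following observation.

> (∗) A path from $s$ to $t$ is a route if and only if, for some $E$, it is $E$-light and none of its runs ends at a stop of $E$.

Indeed, such a path is plainly a route. Given a route, take for $E$ the blind stops at which its runs begin.

### 7.1 One Trap

We use the Gallai–Edmonds structure theorem [Edm65, LP86] in the following form. Let $M$ be a maximum matching. Call a vertex *even* if an alternating path of even length leads to it from an unmatched vertex. Each component $K$ of the subgraph induced by the even vertices has exactly one vertex not matched within $K$, called its *base*. Every alternating path from an unmatched vertex to a vertex of $K$ enters $K$ at its base, or starts there, and afterwards stays in $K$.

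Fix any family of light runs closed under taking subruns. A *ray* is a light path starting at $s$ or at $t$. Let $D$ be the digraph formed by all rays, with each link directed as a ray traverses it. A link may appear in both directions. Every arc of $D$ is the last link of some ray.

We can compute $D$ in polynomial time. To test whether a link can be the last link of a ray to a place $y$, forbid all other links at $y$ and apply Lemma 3 to the pairs $s,y$ and $t,y$.

A directed path in $D$ need not be light. Nevertheless, $D$ answers the question we need.

**Lemma 6.** *Suppose there is no light $s$–$t$ path. There are place-disjoint light paths from $s$ to $u$ and from $t$ to $v$ if and only if $D$ has place-disjoint directed paths from $s$ to $u$ and from $t$ to $v$.*

**Proof.** Rays are directed paths in $D$, which gives one direction. For the other, note that no arc enters $s$ or $t$, and that $M$ is a maximum matching of $\Gamma$ by Lemma 3.

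Say that $\rho$ *dominates* $\pi$ if every directed path from $\{s,t\}$ to $\pi$ contains $\rho$. A *head* is a place of $D$ dominated only by itself. The dominators of a place are linearly ordered, so each place of $D$ is dominated by exactly one head. The places dominated by a head form its *district*. An arc between different districts ends at a head.

*Claim. All rays ending at a head $\pi\notin\{s,t\}$ arrive at the same stop.*

Suppose two rays arrive at different stops $\tau_1,\tau_2$. By (1), the vertices $\tau_1',\tau_2'$ are even. They are adjacent, so they lie in one component $K$.

Let $\rho$ be the place of the base of $K$, where $\hat s$ and $\hat t$ belong to $s$ and $t$. Both alternating paths contain the base, and they share no vertex of $\pi$. Hence $\rho\ne\pi$.

Let $X$ be the set of places other than $\rho$ that have a primed vertex in $K$. Then $\pi\in X$. Also $s\notin X$: if a primed vertex of $s$ is in $K$, then $\hat s$ is in $K$ and is its base. Likewise $t\notin X$.

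Since $\pi$ is a head, some directed path from $\{s,t\}$ to $X$ avoids $\rho$. Let $W$ be a shortest one. Its last arc is the last link of a ray $R$. Let the last maximal run of $R$ go from $\alpha$ to $\tau$.

The vertex $\tau'$ is even and its place is in $X$, so $\tau'\in K$. The alternating path of $R$ passes the base before it reaches this place. Hence $\alpha\in K$, and either $\alpha$ is the base or $\alpha'\in K$. So the place of $\alpha$ is in $X\cup\{\rho\}$, and $W$ does not visit it.

Consequently, the longest final segment that $W$ shares with this run begins at a stop $\nu$ strictly between $\alpha$ and $\tau$. The place of $\nu$ is neither $s$ nor $t$, so $W$ enters it by some arc. This arc is not the link before $\nu$ on the run, by maximality. It is not the link after $\nu$, because $W$ is simple. So it arrives at another stop $\mu$ of that place.

A ray ending with this arc gives an even alternating path to $\mu'$, which extends through $\nu'$ to $\nu$. Thus $\nu$ is even. A prefix of $R$ shows that $\nu'$ is even. The subrun from $\alpha$ to $\nu$ is light, so $\alpha\nu$ is an edge, and therefore $\nu,\nu'\in K$. Then $W$ meets $X\cup\{\rho\}$ before its last place. This contradiction proves the claim.

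*Lifting a path.* Let $P$ be a directed path from $s$ to $u$. Let $\pi_0=s,\pi_1,\dots,\pi_m$ be its heads in order, and let $\ell_i$ be its link into $\pi_i$. We construct a light $s$–$u$ path within the districts of these heads.

Choose rays $R_m,\dots,R_0$ in this order. Let $R_m$ be any ray to $u$. Given $R_i$, which must contain $\pi_i$, there are two cases.

- If $R_i$ enters $\pi_i$ by $\ell_i$, let $R_{i-1}$ be its prefix ending at $\pi_i$.
- Otherwise let $R_{i-1}$ be any ray that ends by entering $\pi_i$ along $\ell_i$.

The part of $R_i$ from $\pi_i$ onward stays in the district of $\pi_i$, apart from its final link $\ell_{i+1}$ when $i<m$. This is because a district can be entered only at its head. These parts therefore concatenate to a simple path $P^*$ from $s$ to $u$.

Consider the second case. By the claim, $\ell_i$ and the link by which $R_i$ enters $\pi_i$ are the two links at one stop. The ray $R_i$ leaves by neither, since it is simple and does not continue into the district of $\pi_{i-1}$. So a maximal run of $P^*$ ends at $\pi_i$.

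Thus a run of $P^*$ continues through $\pi_i$ only when $R_{i-1}$ is a prefix of $R_i$. Every run of $P^*$ therefore lies in a single ray, and $P^*$ is light.

The same construction applies to a path from $t$. Disjoint directed paths have no head in common, so their lifts lie in different districts and are disjoint. ∎

**Theorem 4.** *For every $k$, Push-$k$ and PushPush-$k$ are in P on roomy 2D mazes with one trap (a corner, in the case of PushPush-$k$).*

**Proof.** First use Lemma 3 to look for a $\emptyset$-light $s$–$t$ path. If there is one, accept.

Otherwise, by (∗), any route arrives at one stop $u$ of the trap and leaves from the other stop $v$, which is blind. There are at most two choices of $(u,v)$. For each, split the trap into two places $u$ and $v$, which preserves planarity, and use the $\{v\}$-light runs. The routes in question correspond exactly to pairs of disjoint light paths from $s$ to $u$ and from $t$ to $v$.

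The split graph has no light $s$–$t$ path. Such a path would avoid the leaf $v$, and so would be $\emptyset$-light. Hence Lemma 6 applies.

The digraph $D$ is planar. By Schrijver's theorem [Sch94], the vertex-disjoint paths problem in planar digraphs is solvable in polynomial time for any fixed number of terminal pairs. ∎

Theorems 2 and 4 together give the gap between the dimensions.

### 7.2 Few Traps

When $s$ and $t$ share a face, the direction in which a path uses a link is determined by a parity. Parities can be imposed on a matching by the algebraic method of [Lov79, MVV87].

**Theorem 5.** *Consider roomy 2D mazes with $c$ traps (all corners, in the case of PushPush-$k$) in which $s$ and $t$ lie on a common face of the drawing. For every $k$, Push-$k$ and PushPush-$k$ on these mazes can be decided in randomized time $5^c n^{O(1)}$, with one-sided error.*

**Proof.** We may assume that $G$ is connected. Embed it together with an extra edge $e_0$, directed from $t$ to $s$ through the common face. Let $f_0$ be the face on the left of $e_0$. For a blind stop $\sigma$, let $f_\sigma$ be the face on the left when leaving $\sigma$ along its link.

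Fix $E$, and build $\Gamma$ from the $E$-light runs. For a perfect matching $N$, all degrees in $F(N)\cup\{e_0\}$ are even. So the faces can be colored black and white, with $f_0$ white, such that the color changes exactly across these edges. Call $N$ *good* if $f_\sigma$ is white for every $\sigma\in E$.

We claim that a route exists if and only if some $E$ has a good matching.

Given a route $P$, let $E$ consist of the blind stops at which its runs begin, and take $N$ with $F(N)=P$. All faces on the left of the simple directed cycle $P+e_0$ are white, so $N$ is good.

Conversely, let $N$ be good. Direct each edge of $F(N)\cup\{e_0\}$ with white on its left. Incoming and outgoing edges alternate around each place, so $e_0$ lies on a directed cycle. The rest of this cycle is an $E$-light path from $s$ to $t$. Any link it uses at a stop of $E$ is directed away from that stop. By (∗), it is a route.

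It remains to detect a good matching. Counting crossings with a fixed dual path from $f_0$ to $f_\sigma$ gives computable bits $a_\sigma$ and $a_{\sigma,e}$ such that $f_\sigma$ is white exactly when
$$a_\sigma+\sum_{e\in N}a_{\sigma,e}\equiv0\pmod 2 .$$
For $y\in\{\pm1\}^E$, let $A(y)$ be the skew-symmetric matrix of $\Gamma$ whose upper-triangular entry for the edge $e$ is $x_e\prod_\sigma y_\sigma^{a_{\sigma,e}}$. Expanding the Pfaffian and averaging over $y$ gives
$$2^{-|E|}\sum_{y}\Big(\prod_{\sigma\in E}y_\sigma^{a_\sigma}\Big)\operatorname{Pf}A(y)=\sum_{N\text{ good}}\pm\prod_{e\in N}x_e .$$
Distinct matchings give distinct monomials, so this polynomial is nonzero exactly when a good matching exists.

The polynomial has degree $|V(\Gamma)|/2$. Evaluate it at independent random integers between $1$ and $|V(\Gamma)|$. By the Schwartz–Zippel lemma, a nonzero polynomial gives a nonzero value with probability at least $1/2$.

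Each Pfaffian takes polynomial time. A trap has at most two blind stops, so the total number of Pfaffians is $\sum_E2^{|E|}\le5^c$. ∎

### 7.3 One-Way Gadgets and Crossovers

A *roomy gadget* is a roomy maze with several marked points, its *ports*. The robot may visit it repeatedly, and blocks stay where they are left.

**Theorem 6.** *Under either rule, roomy 2D gadgets provide neither a permanent one-way gadget nor a crossover. More precisely:*

1. *If the robot can go from port $x$ to port $y$ in the untouched gadget, it can do so in a way that lets it walk back.*
2. *Let ports $x,y,x',y'$ occur in this order around the outside. Suppose a first visit can go from $x$ to $x'$, and a second can then go from $y$ to $y'$. Then in the untouched gadget the robot can go from $x$ to $y$ or to $y'$.*

**Proof.** The first statement follows from Lemmas 2 and 1.

For the second, consider the forest of Lemma 2 for the two visits. The port $x'$ lies in the tree rooted at $x$. If neither $y$ nor $y'$ lay in that tree, both would lie in a second tree. We would then have disjoint paths from $x$ to $x'$ and from $y$ to $y'$, contradicting the Jordan curve theorem. So there is a route from $x$ to $y$ or to $y'$, and Lemma 1 applies. ∎

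Roominess matters here. On unrestricted boards, crossovers that survive a limited number of passages do exist [DDO00].

Table 1 places the results beside earlier ones, and its last two lines are open problems. The first asks whether the common face in Theorem 5 can be dispensed with. The second concerns sliding into tees. There a block can stop on a junction and halt another block, as in the clause gadget of [OS99], and routes no longer describe the solutions.

| Rule | Board | Traps | Dim | Complexity |
|---|---|---|---|---|
| PushPush | arbitrary | – | 3D | NP-hard [OS99] |
| PushPush-$k$ | arbitrary | – | 2D | PSPACE-complete [DHH04] |
| Push-$k$ | arbitrary | – | 2D | PSPACE-complete [ACD+22, DL25, MIT25] |
| both | roomy | 0 | any | **P** |
| both | roomy | 1 | 3D | **NP-complete** |
| both | roomy | 1 | 2D | **P** |
| both | roomy, $s,t$ on one face | $c$ | 2D | **randomized $5^c n^{O(1)}$** |
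| both | roomy | unbounded | 2D | **NP-complete** |
| both | roomy | fixed $c\ge2$ | 2D | open |
| PushPush-$k$ | $\lambda\ge2b+2$, tee traps allowed | unbounded | 2D | NP-hard; in NP? |

*Table 1. Pushing-block path problems, for fixed finite $k$.*
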